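# LAGGARDS AND EFFICIENT WORD-OF-MOUTH LEARNING

Claude

*Autonomous unpublished manuscript*

In Ellison and Fudenberg's model of word-of-mouth learning, common payoff shocks can lead a continuum of agents to herd on the worse of two products. This paper lets agents differ in the rate $\alpha$ at which they reconsider, subject to a mild moment condition, and determines which societies learn. The better product's share tends to one in probability, from every positive initial share, for every payoff advantage and all sufficiently small common shocks, if and only if each agent samples one other and $\sum_n (E\min\{n,1/\alpha\})^{-2}$ is finite. With samples of one, the same condition decides whether two equally good, established products coexist. When it holds, a large enough proportional slowdown of all agents makes learning efficient for shocks of every size.

## I. INTRODUCTION

A good technology can have a bad year. If people choose by comparing recent experiences, a run of bad years can take away its users, and with them the reports that would have brought it back. Talking to more people does not average out this risk, because they have all lived through the same years.

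Ellison and Fudenberg [1995] ask whether naive word-of-mouth communication can nevertheless lead a society to the product that is better on average. They find that it can if the sample size lies in a certain band. The band shrinks to a point as the better product's advantage becomes small, and that point depends on the environment and need not be an integer. In particular, when each agent talks to one other, no degree of inertia rules out herding on a slightly inferior product. This leaves open what kind of society can be trusted to adopt every improvement.

This paper answers that question by dropping one assumption, that all agents reconsider equally often. The payoffs and the decision rule are unchanged. Let $\alpha$ be an agent's probability of reconsidering in a period, and let $M_n$ be the population average of $\min\{n,1/\alpha\}$. I assume that some positive power of $1/\alpha$ has a finite mean. The condition that matters is

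$$\sum_{n\ge1}\frac1{M_n^2}<\infty. \tag{S}$$

If the fraction of agents with $\alpha\le s$ behaves like $s^a$ for small $s$, then (S) says that $a<1/2$. It is a condition on the laggards alone, and they may be an arbitrarily small part of the population.

The main result, in Section V, concerns samples of one. Each population has a critical size of the common shock. Below it, the better product's share tends to one in probability, however small its advantage and its initial share. The cumulative loss is then of the same order as if everyone began with the worse product and was told the truth. Above the critical size, a small improvement launched on a small scale is very likely to die out. The critical size is positive exactly when (S) holds. In that case, a sufficient proportional slowdown of all agents makes learning efficient in every one of Ellison and Fudenberg's environments.

Section IV shows that (S) also settles their other question, whether two equally good products coexist when each starts with a fixed share of every type of agent. So with samples of one, the societies that sustain diversity when there is nothing to learn are exactly those that, under small shocks, learn everything there is to learn. Section VI shows that larger samples are never efficient when shocks are small. It also extends the efficiency result, under an explicit bound on the shocks, to many products and history-dependent payoffs, provided that one product always has an expected advantage.

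The intuition is that a laggard's choice is a record of an old shock. In a population with many speeds, the effect of a shock $n$ periods later is roughly $1/M_n$. These weights always have an infinite sum, so a systematic advantage accumulates. Condition (S) says that their squares have a finite sum, so that noise does not. These are the familiar conditions on step sizes in the stochastic approximation method of Robbins and Monro [1951]. Here a society meets them although no member remembers a past payoff or knows the date.

Earlier work obtains efficiency in other ways. Ellison and Fudenberg [1993] use a suitably chosen weight on popularity. Schlag [1998] and Banerjee and Fudenberg [2004] study proportional imitation and Bayesian sampling without recurring common shocks. Oyarzun and Ruf [2014] place the model with samples of one in a general class in which the probability of inefficient herding vanishes as the steps become small. Lamberton, Pagès, and Tarrès [2004] ask which declining step sizes make a closely related algorithm infallible. Celis, Krafft, and Vishnoi [2017] and Lazarsfeld and Alistarh [2023] study the regret of populations of identical memoryless agents. I know of no earlier characterization of the populations in which a fixed naive rule learns every improvement.

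The mathematics draws on two other literatures. Heterogeneous speeds appear in the voter model of Masuda, Gibert, and Redner [2010], and the exponent $1/2$ separates fixation from coexistence in neutral models with long memory [Hammond and Sheffield 2013; Blath et al. 2013; Greven, den Hollander, and Oomen 2020]. Theorem 1 is a counterpart of those results for common shocks.

The linearized model resembles the random pinning model of statistical physics, where the same exponent decides whether weak noise shifts a critical point [Alexander 2008; Derrida et al. 2009; Berger and Lacoin 2018]. Those theorems do not apply directly, because shocks here act between recommendations as well as on them, but I borrow their methods. The martingale and second-moment arguments descend from Bolthausen [1989], Comets and Yoshida [2006], and Lacoin [2010]. Appendix 3 follows the strategy that Junk and Lacoin [2024] devised for directed polymers. The passage to the nonlinear dynamics needs separate arguments, since Theorem 3 shows that a rare product's fate can depend on who uses it.

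## II. THE MODEL

A continuum of agents choose between products $f$ and $g$ at dates $t=0,1,\dots$. A user's payoff is the product's current mean plus an independent normal shock with standard deviation $\sigma$. The mean of $g$ minus the mean of $f$ is $\theta>0$ with probability $p$ and $-\theta$ otherwise, independently over time, where $1/2\le p<1$.

A random user of $g$ therefore does better than a random user of $f$ with probability $(1+\xi_t)/2$. Here the $\xi_t$ are i.i.d., equal to $b$ with probability $p$ and to $-b$ otherwise, and

$$b=2\Phi\big(\theta/(\sigma\sqrt2)\big)-1\in(0,1),$$

with $\Phi$ the standard normal distribution function. I call $b$ the *size* of the common shock. Write $m=E\xi_t=(2p-1)b$ and $\kappa=(1-b)/2$, and let $\mathcal F_t$ be the history before $\xi_t$ is drawn.

An agent of type $\alpha\in(0,1]$ reconsiders with probability $\alpha$ in each period. She then samples $N$ others at random and, among the products that she and they use, picks the one with the highest average current payoff. Until Section VI, $N=1$.

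Types have distribution $\mu$, and $\bar\alpha$ is the top of its support. For a function $y$ of the type, write $\langle y\rangle=\int y\,d\mu$. Throughout, I assume that

$$\langle\alpha^{-\varepsilon}\rangle<\infty\quad\text{for some }\varepsilon\in(0,1].$$

Ellison and Fudenberg's model is the case in which $\mu$ is a point mass.

Let $x_t(\alpha)$ be the fraction of type $\alpha$ using $g$, let $X_t=\langle x_t\rangle$ be the market share of $g$, and put $\lambda=\alpha/2$. The probability that an agent meets a user of the other product is $D_t=x_t(1-X_t)+X_t(1-x_t)$. Hence

$$x_{t+1}=x_t+\lambda(X_t-x_t)+\lambda\xi_tD_t. \tag{1}$$

Let $h_t=X_t(1-X_t)$. An agent keeps her product with probability at least $\kappa$, and can adopt a product only by meeting one of its users. Thus

$$D_t\ge h_t,\qquad\langle D_t\rangle=2h_t,\qquad \kappa X_t\le X_{t+1}\le2X_t,\qquad\kappa^2h_t\le h_{t+1}\le4h_t. \tag{2}$$

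Learning is *efficient* if $X_t\to1$ in probability from every initial state with $X_0>0$. A *launch of size $\nu$* is an initial state with $X_0>0$ and $x_0(\alpha)\le\nu\alpha$. This is the natural starting point for an innovation: everyone has been using $f$, and at most a fraction $\nu$ of those who happen to be reconsidering try $g$.

Finally, define

$$M_n=\langle\min\{n,1/\alpha\}\rangle,\qquad \rho_n=\min\{\bar\alpha/2,\;3/M_n\},\qquad V=4\sum_{n\ge1}\rho_n^2.$$

Then $V$ is finite exactly when (S) holds.

The leading example has $\mu((0,s])$ asymptotically proportional to $s^a$, as in a beta distribution with first parameter $a$. The gamma distribution of purchase rates in Ehrenberg's [1959] model of repeat buying has the same form near zero. Here $M_n$ is bounded if $a>1$, of order $\log n$ if $a=1$, and of order $n^{1-a}$ if $a<1$. So (S) holds if and only if $a<1/2$.

## III. CHAINS OF RECOMMENDATIONS: A LINEAR ANALYSIS

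This section presents two tools. The first measures how long a shock is felt. Let $Py=(1-\lambda)y+\lambda\langle y\rangle$, so that (1) reads $x_{t+1}=Px_t+\lambda\xi_tD_t$. For $n\ge1$ put $r_n=P^{n-1}\lambda$ and $u_n=\langle r_n\rangle$, and let $u_0=1$.

**LEMMA 1.**

(a) $\langle P^{n-1}(\lambda e)\rangle=\langle r_ne\rangle$ for every bounded function $e$.

(b) $0\le r_n\le\rho_n$ on the support of $\mu$.

(c) $\sum_nu_n^2<\infty$ if and only if (S) holds.

The proof is in Appendix 1. Iterating (1) and using (2) gives

$$X_t=\langle P^tx_0\rangle+\sum_{s<t}\xi_sI_{s,t},\qquad u_{t-s}h_s\le I_{s,t}\le\min\{h_s,\rho_{t-s}\}, \tag{3}$$

where $I_{s,t}=\langle r_{t-s}D_s\rangle$ is $\mathcal F_s$-measurable. The upper bound holds because $I_{s,t}\le2\rho_{t-s}h_s$, with $\rho_{t-s}\le1/2$ and $h_s\le1/4$.

The second tool describes the spread of a rare product. Equation (1) can be rewritten as

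$$x_{t+1}=\big(1-\alpha+\lambda[1+\xi_t(1-2X_t)]\big)x_t+\lambda[1+\xi_t]X_t. \tag{4}$$

Replace the two square brackets by *weights* $w_t$ and $w'_t$. These may be any $\mathcal F_{t+1}$-measurable functions of the type with values in $(0,2]$. Starting from $z_s=0$ and $G(s,s)=1$, define

$$z_{t+1}=(1-\alpha+\lambda w_t)z_t+\lambda w_t'\,G(s,t),\qquad G(s,t+1)=\langle z_{t+1}\rangle. \tag{5}$$

Thus $G(s,t)$ is the mass of users at date $t$ who descend, through a chain of recommendations, from one unit of market share sampled at date $s$. The *linearized system* has $w_t=w_t'=1+\xi_t$.

**LEMMA 2.** There is a number $b^*\in[0,1]$, depending only on $\mu$, with the following properties.

(a) If (S) fails, $b^*=0$. If (S) holds, $b^*\ge\min\{1,V^{-1/2}\}$.

(b) If $b<b^*$ and $p>1/2$, there is a $\pi>0$ such that in the linearized system, for all large $n$,

$$\text{Prob}\Big(\max_{t<n}G(0,t)\ge\exp(n^{\varepsilon/3})\Big)\ge\pi.$$

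(c) Let $b>b^*$ and $2/(2+\varepsilon)\le\beta<1$. There are $\bar p>1/2$ and $d\in(0,\kappa]$ such that, for $1/2\le p\le\bar p$, the system with $w_t=w_t'=1+\xi_t+d$ satisfies $\sum_tE[G(0,t)^\beta]<\infty$. Also, $\sum_t\langle\alpha(1-\kappa\lambda)^t\rangle^\beta<\infty$.

*Remark.* The proof is in Appendices 2 and 3. For an intuition, take $p=1/2$ and think of $u_n$ as the probability that a chain of recommendations has a link at date $n$. Then $\sum u_n^2$ is the expected number of dates at which two independent chains are passed on under the same shock. If this number is finite, different chains face nearly independent risks. Their total then behaves like its mean, and any advantage makes it grow. If the number is infinite, the chains rise and fall together. Their mean is then sustained by rare lucky histories, and a small advantage does not rescue the typical one.

## IV. LOCK-ON, FASHION, AND COEXISTENCE WITH EQUALLY GOOD PRODUCTS

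When $p=1/2$, identical agents with $N=1$ always end up using the same product. With heterogeneous agents there are three possibilities. In the leading example they correspond to $a>1$, $1/2\le a\le1$, and $a<1/2$.

**THEOREM 1.** Let $p=1/2$, and let $x_0(\alpha)=\bar x\in(0,1)$ for all $\alpha$.

(a) *Lock-on.* If $\langle1/\alpha\rangle<\infty$, then $X_t$ converges almost surely to 0 or 1, the latter with probability $\bar x$.

(b) *Fashion.* If $\langle1/\alpha\rangle=\infty$ and (S) fails, then one product dominates nearly all the time: $T^{-1}\sum_{t<T}Eh_t\to0$. But the lead keeps changing hands: $\liminf X_t=0$ and $\limsup X_t=1$ almost surely.

(c) *Coexistence.* If (S) holds, then $\sup_t\text{Prob}(h_t<\delta)\to0$ as $\delta\to0$.

*Proof.* By (3), $X_t-\bar x=\sum_{s<t}\xi_sI_{s,t}$. The terms of this sum have mean zero and are uncorrelated.

(a) By (1), $\langle x_t/\lambda\rangle$ is a bounded martingale with increments $2\xi_th_t$. It converges, so $h_t\to0$. Since $|X_{t+1}-X_t|\le2h_t$, the share converges to an endpoint. The probability follows from $EX_t=\bar x$.

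(b) By (3), $1\ge\text{Var}\,X_t\ge b^2\sum_{s<t}u_{t-s}^2Eh_s^2$. Summing over $1\le t\le T+L$ gives

$$b^2\Big(\sum_{n=1}^Lu_n^2\Big)\sum_{s<T}Eh_s^2\le T+L.$$

Divide by $T$, and let $T$ and then $L$ go to infinity. By Lemma 1(c), the time average of $Eh_s^2$ tends to zero, and hence so does that of $Eh_s$.

Now choose dates $t_k\to\infty$ with $Eh_{t_k}\to0$. Since $M_n\to\infty$, we have $\rho_n\to0$. So for fixed $s$,

$$E[X_t\mid\mathcal F_s]=\bar x+\sum_{j<s}\xi_jI_{j,t}\to\bar x.$$

For $\delta<1/2$ we have $|X_t-1_{\{X_t>1-\delta\}}|\le h_t/\delta$, and therefore $\text{Prob}(X_{t_k}>1-\delta\mid\mathcal F_s)\to\bar x$. The event that $X_t>1-\delta$ infinitely often thus has conditional probability at least $\bar x$ given every $\mathcal F_s$. By Lévy's zero-one law it has probability one. The other endpoint is symmetric.

(c) Fix $L$, and suppose that $h_t<\delta$. Then $X_t$ is within $2\delta$ of an endpoint. By (2) and (3), the terms with $t-s\le L$ total at most $L\kappa^{-2L}\delta$ in absolute value. So for small $\delta$, the other terms must total at least $c=\min\{\bar x,1-\bar x\}/2$ in absolute value. By Chebyshev's inequality this has probability at most $c^{-2}\sum_{n>L}\rho_n^2$. This bound does not depend on $t$, and it tends to zero as $L\to\infty$. QED

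## V. UNEQUAL PRODUCTS AND EFFICIENT LEARNING

Now let $p>1/2$, so that $g$ is the better product. The next theorem is the main result.

**THEOREM 2.** There is a critical shock size $b^*\in[0,1]$, depending only on $\mu$, such that the following hold.

(i) If $b<b^*$, learning is efficient for every $p>1/2$. Moreover, $\sum_{t<T}E(1-X_t)\le CM_T$ for all $T\ge1$, where $C$ depends on $\mu$, $b$, $p$, and $X_0$.

(ii) If $b>b^*$, there is a $\bar p>1/2$ such that there is inefficient herding for every $p\in(1/2,\bar p]$. After a launch of size $\nu$, the probability that $X_t\to0$ tends to one as $\nu\to0$.

(iii) $b^*>0$ if and only if (S) holds, and then $b^*\ge\min\{1,V^{-1/2}\}$.

*Proof.* Take $b^*$ from Lemma 2, which gives (iii).

(i) Since $b^*>0$, condition (S) holds, and so $\langle1/\alpha\rangle=\infty$. Write $\ell_t=E(1-X_t)$ and $H_t=Eh_t$.

*Step 1: spells with a low share are short.* Because $\sum_nn\langle\alpha(1-\alpha)^{n-1}\rangle=\langle1/\alpha\rangle=\infty$, infinitely many $n$ satisfy

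$$(1-b)\langle\lambda(1-\alpha)^{n-1}\rangle\ge n^{-3}.$$

Fix one of them so large that Lemma 2(b) applies and $(\pi/2)(n^{\varepsilon/3}-\log2)\ge1+3\log n$. By (4), $x_{s+n}\ge(1-\alpha)^{n-1}\lambda(1-b)X_s$. Hence $X_{s+n}\ge n^{-3}X_s$ on every path.

Choose $\delta\in(0,\kappa)$ with $(1-\delta/\kappa)^n\ge1/2$. In the linearized system the coefficient on $z_t$ is at least $\kappa$. When $X_t<\delta$, the coefficient on $x_t$ in (4) is smaller than it by at most $\delta$. By induction,

$$X_{s+j}\ge\tfrac12X_s\,G(s,s+j)\qquad(j\le n), \tag{6}$$

provided that the share is below $\delta$ at dates $s,\dots,s+j-1$.

Starting at a date $s$ with $X_s<\delta$, divide time into blocks. A block ends in success as soon as the share reaches $\delta$, or reaches $\frac12\exp(n^{\varepsilon/3})$ times its value at the start of the block. Otherwise it ends in failure after $n$ periods. By (6) and Lemma 2(b), each block succeeds with conditional probability at least $\pi$.

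If the share stays below $\delta$ for $J$ blocks and at least $\pi J/2$ of them succeed, its logarithm rises by at least $J$. This is impossible when $J\ge\log(1/X_s)$. For such $J$, the Chernoff bound for the binomial distribution gives

$$\text{Prob}(X_t<\delta\text{ for }s\le t\le s+Jn\mid\mathcal F_s)\le e^{-\pi J/8}. \tag{7}$$

*Step 2: a divided market is rare.* Let $K(j)=\langle\lambda(1-\lambda)^{j-1}\rangle$ for $j\ge1$. These numbers are positive and sum to one. By (1) and (2),

$$E(1-x_{t+1})\le(1-\lambda)E(1-x_t)+\lambda(\ell_t-mH_t).$$

Iterating and averaging over types gives

$$\ell_t\le\langle(1-\lambda)^t\rangle+\sum_{s<t}K(t-s)(\ell_s-mH_s). \tag{8}$$

Since $\ell_s-mH_s\ge0$, summing (8) over $t<T$ yields

$$m\sum_{t<T}H_t\le\sum_{t<T}\langle(1-\lambda)^t\rangle\le2M_T. \tag{9}$$

Next, choose dates $t_k\to\infty$ along which $\ell_t$ tends to $\bar\ell=\limsup\ell_t$. The first term on the right of (8) tends to zero, and $\limsup_t\sum_{s<t}K(t-s)\ell_s\le\bar\ell$. So (8) forces $\sum_{s<t_k}K(t_k-s)H_s\to0$. Using $h_t\le4h_{t-1}$ for the case $j=0$, we obtain

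$$H_{t_k-j}\to0\quad\text{for every }j\ge0. \tag{10}$$

*Step 3: conclusion.* We have $1-X_t\le h_t/\delta+1_{\{X_t<\delta\}}$. If $X_t<\delta$, the current spell below $\delta$ began either at date 0 or at a date $s$ with $X_{s-1}\ge\delta>X_s$. In the second case $X_s\ge\kappa\delta$ and $h_s\ge\kappa\delta/2$. So the probability that a spell begins at $s\ge1$ is at most $2H_s/(\kappa\delta)$. By (7), there are constants $C,c>0$ with

$$\ell_t\le Ce^{-ct}+C\sum_{s\le t}e^{-c(t-s)}H_s.$$

By (10), the right side tends to zero along $t_k$. Hence $\bar\ell=0$, and learning is efficient. Summing over $t<T$ and using (9) and $M_T\ge1$ gives the bound on the cumulative loss.

(ii) Take $\beta$, $\bar p$, $d$, and $G$ from Lemma 2(c). While $X_t\le d/2$, both square brackets in (4) are at most $1+\xi_t+d$. Also, $1-\alpha+\lambda(1+\xi_t+d)\le1-\kappa\lambda$. So up to and including the first date at which the share exceeds $d/2$,

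$$X_t\le Y_t\equiv\sum_{s\le t}\big\langle x_0(1-\kappa\lambda)^s\big\rangle\,G(s,t).$$

Since $y\mapsto y^\beta$ is subadditive,

$$E\sum_tY_t^\beta\le\Big(\sum_s\big\langle x_0(1-\kappa\lambda)^s\big\rangle^\beta\Big)\sum_tE[G(0,t)^\beta]. \tag{11}$$

After a launch of size $\nu$, the right side is at most $C\nu^\beta$ by Lemma 2(c). Thus $\sum_tY_t^\beta\le(d/2)^\beta$ with probability at least $1-C(2\nu/d)^\beta$. On that event the share never exceeds $d/2$, and $X_t\le Y_t\to0$. QED

The order of the loss in (i) is the best that inertia allows for an innovation. Suppose that everyone starts with $f$, is told that $g$ is better, and switches at the first opportunity. The cumulative share of $f$ is then $\sum_{t<T}\langle(1-\alpha)^t\rangle$, which is at least $(1-e^{-1})M_T$.

Part (iii) shows that a single population can be efficient in all environments. If $V\le1$, learning is efficient for every $\theta$, $\sigma$, and $p>1/2$. Any population satisfying (S) meets this bound once all rates are multiplied by a small enough constant. Doing so sends $\bar\alpha$ to zero and does not lower any $M_n$, so $V\to0$ by dominated convergence.

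For example, let $\mu((0,s])=(s/\bar\alpha)^{1/4}$. Then $M_n\ge n\min\{1,(\bar\alpha n)^{-1/4}\}$, and

$$V\le\bar\alpha\int_0^\infty\min\{1,36y^{-3/2}\}\,dy<33\bar\alpha.$$

So $\bar\alpha=0.03$ is enough. By contrast, a population of identical agents has $b^*=0$ however slow they are.

A launch reaches few laggards. The next result shows that much less is needed if the better product already has a foothold among them.

**THEOREM 3.**

(i) If $\langle1/\alpha\rangle=\infty$ and $\inf_\alpha x_0(\alpha)>0$, then $X_t\to1$ in probability for every $b$ and every $p>1/2$.

(ii) If $\langle\alpha^{-\gamma}\rangle<\infty$ for some $\gamma>1$, then for every $b$ the conclusion of Theorem 2(ii) also holds for the initial states $x_0\equiv\nu$.

*Proof.* (i) Step 2 above used only $m>0$, so (10) still holds. By (3),

$$X_t\ge\inf x_0+Z_t,\qquad Z_t=\sum_{s<t}(\xi_s-m)I_{s,t}.$$

Taking expectations in (3) gives $m\sum_{s<t}EI_{s,t}\le1$. Hence for $t>L$,

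$$EZ_t^2\le\sum_{s<t}EI_{s,t}^2\le\sum_{j=1}^LH_{t-j}+\rho_L/m.$$

Since $\rho_L\to0$, (10) implies that $Z_{t_k}\to0$ in probability. So with probability tending to one, $X_{t_k}$ exceeds half of $\inf x_0$. As $H_{t_k}\to0$, it follows that $X_{t_k}\to1$ in probability. Thus $\bar\ell=0$.

(ii) Here (S) fails, so $b^*=0$. Apply (11) with $\beta>1/\gamma$, and use $\langle(1-\kappa\lambda)^s\rangle\le Cs^{-\gamma}$ for $s\ge1$. QED

In the leading example with $1/2\le a\le1$, the identity of the first users is therefore decisive. A slightly better product takes over from any share, however small, that is spread evenly over the types. The same share, if it is small and placed among those who are currently shopping, is very likely to vanish.

## VI. LARGER SAMPLES AND RICHER ENVIRONMENTS

### 1. Larger Samples

Ellison and Fudenberg observe that when samples are large enough relative to the shocks, a rare product gains users even in its bad periods. No distribution of inertia removes this effect.

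**THEOREM 4.** If $N\ge2$, $\theta/\sigma\le0.4$, and $X_0<1$, then $X_t$ is bounded away from one, uniformly over dates and paths. Consequently, a society $(N,\mu)$ learns efficiently for all $p>1/2$ and all sufficiently small $\theta/\sigma$ if and only if $N=1$ and (S) holds.

*Proof.* Let $y_t=1-x_t$ and $Y_t=1-X_t$. An agent whose $N+1$ observations include exactly one of $f$ chooses $f$ with probability at least $\Phi(-0.4)>1/3$. When $Y_t<1/N$, the probability of such a set of observations is

$$y_t(1-Y_t)^N+(1-y_t)NY_t(1-Y_t)^{N-1}\ge(1-Y_t)^N(1-NY_t)(y_t+NY_t).$$

So there are $q\in(1/3,1/2)$ and $\delta>0$ such that $Y_t\le\delta$ implies

$$y_{t+1}\ge(1-\alpha+\alpha q)y_t+\alpha qNY_t.$$

The numbers $Nq\langle\alpha(1-\alpha+\alpha q)^{j-1}\rangle$, $j\ge1$, sum to $Nq/(1-q)>1$. Choose $L$ so that the first $L$ of them sum to at least one. If $Y_{t-1},\dots,Y_{t-L}$ are all at most $\delta$, then $Y_t$ is at least their minimum.

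Whatever her sample, a user of $f$ keeps it with probability at least some $c>0$. So if one of these $L$ values exceeds $\delta$, then $Y_t\ge c^L\delta$. By induction, $Y_t\ge c^L\min\{\delta,Y_0\}$ for all $t$. The last claim now follows from Theorem 2. QED

### 2. Many Products and General Shocks

Return to $N=1$, and let $g$ compete with finitely many products $f_j$. An agent who compares $g$ with $f_j$ at date $t$ picks $g$ with probability $(1+\xi_t^j)/2$. One who compares two other products picks one of them in any way. The $\xi^j_t$ are $\mathcal F_{t+1}$-measurable, and may depend on market shares and on the whole history.

**THEOREM 5.** Suppose that $|\xi_t^j|\le b<1$ and $E[\xi^j_t\mid\mathcal F_t]\ge m>0$ for all $j$ and $t$. If $b^2V<1$, the conclusions of Theorem 2(i) hold for the share of $g$, with $C$ depending on $m$ in place of $p$.

*Proof.* Let $x_t^j$ and $X_t^j$ be the shares of $f_j$ by type and in total. We may assume that $X_0<1$, and then $X_t<1$ for all $t$. Define

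$$\bar\xi_t=\sum_j\frac{X_t^j}{1-X_t}\,\xi_t^j,\qquad\xi_t'=x_t\bar\xi_t+\sum_jx_t^j\xi_t^j.$$

Both are convex combinations of the $\xi^j_t$ with $\mathcal F_t$-measurable coefficients. The dynamics are

$$x_{t+1}=Px_t+\lambda\sum_j\xi^j_t\,(x_tX_t^j+x_t^jX_t).$$

This is (4) with the brackets $[1+\bar\xi_t(1-2X_t)]$ and $[1+\xi_t']$. The bounds (2), the inequality (8), and the bound $X_{s+n}\ge n^{-3}X_s$ therefore hold as before.

Take the weights $w_t=1+\bar\xi_t\max\{1-2X_t,0\}$ and $w'_t=1+\xi_t'$. Then (6) holds with $\delta=1/2$. Divide each weight by its conditional mean to obtain $\hat w_t$ and $\hat w_t'$. These have conditional mean one and conditional standard deviation at most $b$. Moreover, $\hat w_t\le w_t$, and

$$E[(\hat w_t')^2/w_t'\mid\mathcal F_t]=1/E[w_t'\mid\mathcal F_t]\le1/(1+m).$$

Lemmas 3 and 4 in Appendix 2 now give the conclusion of Lemma 2(b) from any starting date $s$, conditionally on $\mathcal F_s$, with constants depending only on $\mu$, $b$, and $m$. Steps 1 to 3 of the proof of Theorem 2(i) use nothing else. QED

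For instance, suppose that payoffs lie in $[0,b]$ and that an agent picks a product with probability one-half plus half its observed payoff advantage, a linear rule of the kind studied by Schlag [1998]. Then $\xi_t^j$ is the difference in mean payoffs. With i.i.d. shocks and $b^2V<1$, society learns the product with the highest expected payoff whenever there is only one.

## VII. CONCLUSION

Whether word-of-mouth learning overcomes common shocks depends on the ages of the decisions that people hear about. With samples of one and small shocks, a single condition on the distribution of inertia determines both whether every improvement is adopted and whether equally good products coexist. Laggards delay the diffusion of an innovation, but they also keep it from being lost to a few bad periods.

Several questions remain. I have only a lower bound on $b^*$ when it is positive, and I do not treat the case $b=b^*$. The efficiency results give convergence in probability, and I make no claim of almost sure convergence. Finally, (S) requires arbitrarily slow agents. It would be useful to know over what horizons a large finite population behaves like the continuum.

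## APPENDIX 1: PROOF OF LEMMA 1

(a) The adjoint of $P$ with respect to $\mu$ is $P^*e=(1-\lambda)e+\langle\lambda e\rangle$, and $P(\lambda e)=\lambda P^*e$. Hence

$$\langle P^{n-1}(\lambda e)\rangle=\langle\lambda(P^*)^{n-1}e\rangle=\langle r_ne\rangle.$$

(b) The operator $P$ is symmetric for the inner product $[y,y']=\langle yy'/\lambda\rangle$, and

$$0\le[y,Py]=\langle(1-\lambda)y^2/\lambda\rangle+\langle y\rangle^2\le[y,y].$$

So $u_n=[\lambda,P^{n-1}\lambda]$ is nonincreasing for $n\ge1$. Also $u_1\le u_0$. From $r_{n+1}=(1-\lambda)r_n+\lambda u_n$ we get

$$r_n=\sum_{j<n}u_j\,\lambda(1-\lambda)^{n-1-j}.$$

The coefficients of the $u_j$ increase in $j$ and sum to at most one. Chebyshev's sum inequality gives $r_n\le\bar u_n\equiv(u_0+\dots+u_{n-1})/n$.

Since $P$ preserves $\langle y/\lambda\rangle$, we have $\sum_{j\le k}u_j\langle(1-\lambda)^{k-j}\rangle=\langle r_{k+1}/\lambda\rangle=1$ for every $k$. Let $\Lambda_n=\sum_{j<n}\langle(1-\lambda)^j\rangle$. Summing this identity over $k<n$, and then over $k<2n$, gives $1\le\bar u_n\Lambda_n\le2$.

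The sum $\sum_{j<n}(1-\lambda)^j$ lies between $2(1-e^{-1/2})\min\{n,1/\alpha\}$ and $2\min\{n,1/\alpha\}$. So $\frac34M_n\le\Lambda_n\le2M_n$, and

$$1/(2M_n)\le\bar u_n\le3/M_n.$$

Finally, $0\le r_n\le\bar\alpha/2$ because $P$ takes averages.

(c) We have $u_n\le\bar u_n$, and Hardy's inequality states that $\sum_{n\ge1}\bar u_n^2\le4\sum_{n\ge0}u_n^2$. The claim follows from the last display. QED

## APPENDIX 2: PROOF OF LEMMA 2(a) AND 2(b)

For $s<t$ put

$$A(s,t)=\Big\langle\lambda w_s'\prod_{s<j<t}(1-\alpha+\lambda w_j)\Big\rangle.$$

A *chain* with $k$ links is a sequence $s=t_0<\dots<t_k=t$, and its value is $\prod_iA(t_{i-1},t_i)$. Let $G^k(s,t)$ be the total value of these chains, with $G^0(s,t)=1_{\{s=t\}}$. Solving (5) gives $G=\sum_kG^k$. In particular, $G(0,t)\ge G(0,s)G(s,t)$.

For the system started at date 0, write $G_t=G(0,t)$ and $v_t=EG_t^2$. Let $W_0=1$ and $W_t=\langle z_t/\lambda\rangle$. For $n\ge1$,

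$$W_n=\sum_{s<n}G_s\Big\langle w_s'\prod_{s<j<n}(1-\alpha+\lambda w_j)\Big\rangle\le2\sum_{s<n}G_s. \tag{A1}$$

When (A1) is expanded over chains and types, each date before $n$ contributes exactly one random factor to each product.

Call the weights *fair* if their conditional means given $\mathcal F_t$ equal one. Let $\tau_k$ be a sum of $k$ independent draws from the distribution $K(j)=\langle\lambda(1-\lambda)^{j-1}\rangle$. With fair weights, $EG^k(0,t)=\text{Prob}(\tau_k=t)$. Likewise, the products in (A1) with exactly $k$ factors $w'$ have total mean $\text{Prob}(\tau_{k-1}<n\le\tau_k)$. By subadditivity and Jensen's inequality,

$$E\tau_k^\varepsilon\le k\langle\lambda^{-\varepsilon}\rangle. \tag{A2}$$

Finally, put $e_t=(w_t-1)z_t+(w_t'-1)G_t$. Then $z_1=\lambda+\lambda e_0$, and $z_{t+1}=Pz_t+\lambda e_t$ for $t\ge1$. By Lemma 1(a),

$$G_n=u_n+\sum_{s<n}\langle r_{n-s}e_s\rangle,\qquad W_{t+1}-W_t=\langle e_t\rangle. \tag{A3}$$

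So with fair weights $W_t$ is a positive martingale.

**LEMMA 3.** Suppose that the weights are fair, their conditional standard deviations are at most $b$, and $b^2V<1$. Then $\text{Prob}(W_n\ge c)\ge c$ for all $n$, where $c>0$ depends only on $\mu$ and $b$.

*Proof.* By Minkowski's inequality, $\langle r_{n-s}e_s\rangle$ has conditional standard deviation at most $2b\rho_{n-s}G_s$. The terms in (A3) are uncorrelated, so

$$v_n\le u_n^2+4b^2\sum_{s<n}\rho_{n-s}^2v_s.$$

Summing up to any finite date gives $\sum v_n\le(1-b^2V)^{-1}\sum u_n^2<\infty$. Similarly, $EW_n^2\le1+4b^2\sum_sv_s$. The Paley–Zygmund inequality, $\text{Prob}(W_n\ge1/2)\ge1/(4EW_n^2)$, completes the proof. QED

**LEMMA 4.** Let $(w,w')$ be weights, and let $(\hat w,\hat w')$ be fair weights with $\hat w_t\le w_t$ and $E[(\hat w_t')^2/w_t'\mid\mathcal F_t]\le\chi<1$. Suppose that $\text{Prob}(\hat W_n\ge c)\ge c>0$ for all $n$. Then

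$$\text{Prob}\Big(\max_{t<n}G_t\ge\exp(n^{\varepsilon/3})\Big)\ge c/2$$

for all $n$ above a bound that depends only on $\mu$, $\chi$, and $c$.

*Proof.* Let $k=\lfloor n^{\varepsilon/2}\rfloor$, and let $\hat W'$ be the part of $\hat W_n$ made up of products with more than $k$ factors $\hat w'$. By (A2), $E(\hat W_n-\hat W')=\text{Prob}(\tau_k\ge n)\to0$.

Obtain $W''$ from $\hat W'$ by replacing each factor $\hat w'$ with $(\hat w')^2/w'$. Taking conditional expectations date by date gives $EW''\le\chi^k$. The Cauchy–Schwarz inequality over chains and types, together with $\hat w\le w$, gives $(\hat W')^2\le W_nW''$.

By Markov's inequality, for large $n$ there is probability at least $c/2$ that both $\hat W'\ge c/2$ and $W''\le\chi^{k/2}$. On that event (A1) gives $\max_{t<n}G_t\ge c^2\chi^{-k/2}/(8n)$. This exceeds $\exp(n^{\varepsilon/3})$ for large $n$. QED

*Definition of $b^*$.* Consider the linearized system with $p=1/2$. Say that $b$ is *weak* if $\lim W_t>0$ with positive probability. Equivalently, $\text{Prob}(W_n\ge c)\ge c$ for some $c>0$ and all $n$. Since $\sqrt{W_t}$ is uniformly integrable, another equivalent condition is that $E\sqrt{W_t}$ does not tend to zero.

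If $b_0<b$, couple shocks of the two sizes so that each small shock is the conditional mean of the corresponding large one. As $W_t$ is affine in each shock, Jensen's inequality shows that $E\sqrt{W_t}$ is at least as large at $b_0$ as at $b$. So every size below a weak size is weak. Let $b^*$ be the supremum of the weak sizes, or zero if there are none.

*Proof of Lemma 2(b).* Couple $\xi_t$ with a symmetric shock $\hat\xi_t\le\xi_t$ of the same size, and take $\hat w_t=\hat w_t'=1+\hat\xi_t$. The two shocks differ with positive probability, so $\chi=E[(1+\hat\xi_t)^2/(1+\xi_t)]<1$. Since $b$ is weak, Lemma 4 applies. QED

*Proof of Lemma 2(a).* The lower bound on $b^*$ follows from Lemma 3. It remains to show that (S) holds if some $b$ is weak.

Let $p=1/2$, and define $P_ty=Py+\lambda\xi_t(y+\langle y\rangle)$. Put $y_t=P_{t-1}\cdots P_01$ and $Y_t=\langle y_t\rangle$. As in Appendix 1, $P_t(\lambda e)=\lambda P_t^*e$. Hence

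$$\frac{W_{t+1}}{1+\xi_0}=\langle(P_t\cdots P_1\lambda)/\lambda\rangle=\langle P_1\cdots P_t1\rangle,$$

which has the same distribution as $Y_t$. So $\text{Prob}(Y_t\ge c)\ge c$ for some $c>0$ and all $t$.

By Lemma 1(a),

$$Y_t=1+\sum_{s<t}\xi_s\langle r_{t-s}(y_s+Y_s)\rangle.$$

Let $Q$ be the sum of the squares of the terms in this sum, and let $U_t=\sum_{j=1}^tu_j^2$. Then $Q\ge b^2\sum_{s<t}u_{t-s}^2Y_s^2$. The variable $U_t^{-1}\sum_{s<t}u_{t-s}^21_{\{Y_s\ge c\}}$ lies in $[0,1]$ and has mean at least $c$. Therefore

$$\text{Prob}(Q\ge b^2c^3U_t/2)\ge c/2.$$

On the other hand, the terms are the increments of the nonnegative martingale $s\mapsto E[Y_t\mid\mathcal F_s]$, which starts at one. It can at most double in a period, since each value of $\xi_s$ has probability $1/2$. Stop it when it reaches a level $R>1$, which happens with probability at most $1/R$. The stopped martingale is bounded by $2R$, so its squared increments have expected sum at most $2R$. Hence $\text{Prob}(Q\ge R^2)\le3/R$.

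The two bounds imply that $U_t$ is bounded, and (S) follows from Lemma 1(c). QED

## APPENDIX 3: PROOF OF LEMMA 2(c)

For a positive integer random variable $\tau$, Hölder's inequality and $\varepsilon\beta/(1-\beta)\ge2$ give

$$\sum_{t>n}\text{Prob}(\tau=t)^\beta\le(E\tau^\varepsilon)^\beta\Big(\sum_{t>n}t^{-2}\Big)^{1-\beta}. \tag{A4}$$

Apply this with $\text{Prob}(\tau=t)=\langle\kappa\lambda(1-\kappa\lambda)^{t-1}\rangle$, for which $E\tau^\varepsilon\le\langle(\kappa\lambda)^{-\varepsilon}\rangle$. This proves the last assertion of the lemma.

Steps 1 to 3 concern the linearized system with $p=1/2$ and $b>b^*$. There $W_t\to0$ almost surely, $G_t\le W_t$, and $|W_{t+1}-W_t|\le\min\{2G_t,W_t\}$.

*Step 1: $v_n$ is unbounded.* Take $b_0\in(b^*,b)$, and let $v_n^0$ be the second moments at size $b_0$. At that size $W_t\to0$, so $W_t$ is not bounded in $L^2$. Hence $\sum_nv_n^0=\infty$.

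Now raise the sizes of $\xi_0,\dots,\xi_{n-1}$ from $b_0$ to $b$, one at a time and in that order. Since $G_n$ is affine in $\xi_s$, the change at date $s$ adds $(b^2-b_0^2)E(\partial G_n/\partial\xi_s)^2$ to its second moment. The value of every chain is nondecreasing in $\xi_s$. Keeping only the chains through $s$ gives

$$\partial G_n/\partial\xi_s\ge G_s\cdot\frac{G(s,n)}{1+\xi_s}.$$

The first factor depends only on shocks before $s$ and has second moment $v_s$. The second depends only on shocks after $s$ and has second moment $v^0_{n-s}/(1+b_0^2)$. So

$$v_n\ge\tfrac12(b^2-b_0^2)\sum_{s<n}v_sv^0_{n-s}.$$

If $v_n$ were bounded, multiplying by $y^n$ and summing would give $\frac12(b^2-b_0^2)\sum_{n\ge1}v_n^0y^n\le1$ for all $y\in(0,1)$. This contradicts $\sum v_n^0=\infty$.

*Step 2: there is a $c_1>0$ with $\text{Prob}(\sup_tG_t\ge B)\ge c_1/B$ for all $B\ge1$.* Choose $L$ with $v_L\ge5$, and put

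$$Q_t=\sum_{j=0}^{L-1}E[G_{t+j}^2\mid\mathcal F_t]\le L4^LW_t^2.$$

Since $G_{t+L}\ge G_tG(t,t+L)$,

$$E[Q_{t+1}\mid\mathcal F_t]-Q_t=E[G_{t+L}^2\mid\mathcal F_t]-G_t^2\ge4G_t^2\ge E[W_{t+1}^2\mid\mathcal F_t]-W_t^2.$$

So $Q_t-W_t^2$ is a submartingale, and its initial value is nonnegative.

Let $y=B\sqrt{2L}$, and let $T$ be the first date with $W_t\ge y$. The processes stopped at $T$ are bounded, and they tend to zero if $T=\infty$. Optional stopping gives

$$E[Q_T;T<\infty]\ge E[W_T^2;T<\infty]\ge yE[W_T;T<\infty]=y.$$

Let $G^*=\max_{j<L}G_{T+j}$ if $T<\infty$, and $G^*=0$ otherwise. Then $E(G^*)^2\ge y/L$. Also $G^*\le2^Ly$ and $\text{Prob}(T<\infty)\le1/y$. Therefore

$$y/L\le B^2/y+4^Ly^2\,\text{Prob}(G^*\ge B).$$

As $B^2/y=y/(2L)$, we get $\text{Prob}(G^*\ge B)\ge1/(2L4^Ly)$, which proves the claim.

*Step 3: $S_k\equiv\sum_tE[G^k(0,t)^\beta]$ is less than one for some $k$.* Let $\eta=(1-\beta)/10$. By Step 2, there are $B>1$ and $n_0$ with $\text{Prob}(\max_{t\le n_0}G_t\ge B)\ge B^{-1-\eta}$. For a large integer $j$, set

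$$R=B^j,\qquad l=jn_0,\qquad J=\lceil R^{2\eta}\rceil,\qquad k=Jl,\qquad n=\lfloor R^{1/3}\rfloor.$$

Let $\mathcal E_s$ be the event that $G(s,s+t)\ge R$ for some $t\le l$. Restarting $j$ times, each time at the first date by which a factor $B$ has been gained, shows that $\text{Prob}(\mathcal E_s)\ge R^{-1-\eta}$. The maximal inequality for $W$ gives $\text{Prob}(\mathcal E_s)\le1/R$.

On $\mathcal E_0$, let $T\le l$ be the first date with $G_T\ge R$. Every chain from 0 to $T$ has at most $l$ links. Its continuations to a chain of exactly $l$ links multiply its value by a total factor with conditional mean one. Hence

$$E\Big[\sum_tG^l(0,t);\mathcal E_0\Big]\ge R\,\text{Prob}(\mathcal E_0)\ge R^{-\eta}.$$

Since the sum has mean one,

$$E\Big[\sum_tG^l(0,t);\mathcal E_0^c\Big]\le1-R^{-\eta}. \tag{A5}$$

Let $\Gamma=\sum_{t\le n}G^k(0,t)$ and $\mathcal E=\bigcup_{s<n}\mathcal E_s$. Cutting each chain into $J$ pieces of $l$ links gives

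$$\Gamma1_{\mathcal E^c}\le\sum_{0=t_0<\dots<t_J}\;\prod_{i=1}^JG^l(t_{i-1},t_i)\,1_{\mathcal E^c_{t_{i-1}}}.$$

A piece lasts at least $l$ periods, so the $i$th factor depends only on the shocks at dates $t_{i-1},\dots,t_i-1$. By independence and (A5),

$$E[\Gamma;\mathcal E^c]\le(1-R^{-\eta})^J\le\exp(-R^\eta).$$

Since $E\Gamma\le1$ and $\text{Prob}(\mathcal E)\le n/R$, Hölder's inequality gives

$$E\Gamma^\beta\le(n/R)^{1-\beta}+\exp(-\beta R^\eta).$$

By concavity, the terms of $S_k$ with $t\le n$ total at most $n^{1-\beta}E\Gamma^\beta$. For the other terms use Jensen's inequality, (A2), and (A4). This yields

$$S_k\le(n^2/R)^{1-\beta}+n\exp(-\beta R^\eta)+\big(k\langle\lambda^{-\varepsilon}\rangle\big)^\beta n^{-(1-\beta)}.$$

For large $j$ we have $k\le R^{3\eta}$, and $3\eta<(1-\beta)/3$. So all three terms tend to zero as $j\to\infty$.

*Step 4: perturbation.* Fix $k$ with $S_k<1$. Now let $p$ vary, and use the weights $1+\xi_t+d$ with $0\le d\le\kappa$. Each term of $S_k$ is continuous in $(p,d)$. Moreover,

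$$A(s,t)^\beta\le\langle\alpha(1-\kappa\lambda)^{t-s-1}\rangle^\beta,$$

which is summable in $t-s$. The $i$-fold convolution of this bound dominates $G^i(0,t)^\beta$. So every $S_i$ is finite and continuous in $(p,d)$, and there are $\bar p>1/2$ and $d>0$ such that $S_k<1$ for all $p\in[1/2,\bar p]$.

Subadditivity of $y^\beta$ and independence give $S_{i+i'}\le S_iS_{i'}$. Hence $\sum_tE[G(0,t)^\beta]\le\sum_iS_i<\infty$. QED
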